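# The Critical Exponent of the Bellman $p$-error in Adversarially Robust Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) argue that Q-learning must minimize the Bellman infinity-error to resist attacks on state observations. Their stability result for deep Q-learning assumes a visitation density bounded away from zero. We determine how far the exponent can be lowered from infinity when the data come from an exploring policy and no coverage is assumed. Let every action have probability at least $\eta$. To each family of transition laws we attach a number $\omega\in[0,1]$, which measures its failure of uniform integrability. For $1<p<\infty$, the Bellman equation is $L^p$-stable in every MDP built from the family if and only if
$$p>1+\frac{\log(1/\eta)}{\log(1/(\gamma\omega))}.$$
Above this threshold, the adversarial $p$-error also bounds the loss under the strongest attack. Smooth environments have $\omega=0$, so every $p>1$ suffices there. We prove two sharp limits on this improvement. Below an explicit second threshold, the best constant is doubly exponential in the state dimension $d$. At $p=1$ no constant exists, and an error $\delta$ allows a loss of $\delta^{1-(d\log(1/\eta)+o(1))/\log\log(1/\delta)}$. The expected minibatch loss of CAR-DQN obeys this last rate as well.

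## 1. Introduction

A deep reinforcement learning agent with high return can fail once its observations are slightly perturbed. Zhang et al. (2020) modeled such attacks by the state-adversarial Markov decision process (SA-MDP) and showed that an optimal robust policy need not exist.

Li et al. (2024) introduced a consistency assumption of policy (CAP), under which the Bellman optimal policy is optimally robust. They traced the fragility of trained agents to the norm used for the Bellman error. A finite $L^p$-norm overlooks narrow spikes in a $Q$ function, and an attacker can aim at these spikes. Their algorithm, CAR-DQN, therefore takes two maxima: an inner one over perturbed observations and an outer one over sampled states.

The inner maximum already detects spikes near every sampled state, so it is unclear what the outer one must do. The sampling distribution also matters. The proof of their Theorem 6.2 assumes that the visitation density has a positive infimum, which exploration alone does not guarantee. We ask *which outer exponents give a guarantee under the distribution that an exploring agent actually generates.*

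The answer comes from a race between two rates. An attacker can force a sequence of $n$ actions that the behavior policy takes with probability only $\eta^n$. This hurts only if each step reaches a new part of the state space, and the transition laws limit how often that can happen.

Our contributions are as follows.

**(1).** We find the exact critical exponent for every family of transition laws, with a counterexample at and below it. Above it, the adversarial $p$-error certifies robustness without CAP or a coverage assumption.

**(2).** For smooth environments, we determine the logarithm of the best constant up to a factor independent of the dimension, apart from a discrete set of exponents. The constant passes from dimension-free to doubly exponential at an explicit exponent.

**(3).** We construct a smooth one-dimensional MDP satisfying CAP in which neither the $1$-error nor the objectives of CAR-DQN bound the attacked loss linearly. We also find the sharp nonlinear bound at $p=1$.

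## 2. Related Work

**Norms of the Bellman error.** The closest work is Li et al. (2024) and its extension (Li et al., 2025). They adapt a notion of stability from Wang et al. (2022) and a smoothness condition from Bukharin et al. (2023). Their Theorem 5.3 gives a sufficient exponent for unweighted $L^p$ spaces, in terms of $|\mathcal A|$, the volume of the state space and a norm of the transition densities. For finite MDPs, Yang et al. (2026) show that the soft Bellman operator contracts in a weighted $L^p$-norm when $p>\log(nw_{\max}/w_{\min})/\log(1/\gamma)$, with $n$ coordinates and weights $w$. Classical $L^p$ bounds assume that density ratios between visitation distributions are bounded (Munos, 2007; Munos & Szepesvári, 2008) or have bounded moments (Farahmand et al., 2010; Kolomeytsev, 2026). We derive such moment bounds from exploration and identify exactly which moments are guaranteed.

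**Coverage by myopic exploration.** Importance weighting bounds the $n$-step density ratio by $\eta^{-n}$ (Kearns et al., 1999; Dann et al., 2022). This standard argument already gives the sufficiency half of our threshold when $\omega=1$. Liu & Brunskill (2018) and Dann et al. (2022) give structural conditions under which myopic exploration does better. Combination locks are the classical obstruction (see Kakade, 2003), and our lower bounds fit locks into a prescribed family of laws.

**Tools from Markov chain theory.** The number $\omega$ is a form of De Blasi's (1977) measure of weak noncompactness. Related quantities control the essential spectral radius of a linear Markov operator (Wu, 2004; Hennion, 2007). We need a uniform bound for a nonlinear operator, under a measure generated by a different policy. Our proof uses a splitting in the spirit of Nummelin (1978), a count resembling the eluder dimension (Russo & Van Roy, 2013), and a disjointification of Kadec–Pełczyński (1962) type. All steps are proved below.

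## 3. Preliminaries

**Markov decision process.** The state space $\mathcal S\subset\mathbb R^d$ is compact, the action space $\mathcal A$ is finite with $|\mathcal A|\ge2$, and the initial law is $\mu_0$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. All functions, including the reward $r$, are bounded and Borel. For $x=(s,a)$, write $P_x=\mathbb P(\cdot\mid s,a)$ and $Mg(s)=\max_a g(s,a)$. The Bellman operator is $\mathcal T_BQ(x)=r(x)+\gamma P_x(MQ)$, with fixed point $Q^*$, and $V^*=MQ^*$. For measures, $|\kappa|$ denotes total mass, $(\cdot)_+$ the positive part, and $\vee$ the lattice maximum.

**Exploration and stability.** Fix $0<\eta\le1/|\mathcal A|$. A policy $\pi$ is *$\eta$-exploring* if $\pi(a|s)\ge\eta$ everywhere. The *$\eta$-greedy* policy of $Q$ gives each non-greedy action probability exactly $\eta$. Let
$$\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi\big((s_t,a_t)\in\cdot\,\big)$$
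be the visitation distribution from $\mu_0$, and let $\|f\|_p=(\int|f|^p\,d\rho)^{1/p}$.

Following Li et al. (2024, Definition 5.2), the Bellman equation is *$(L^p(\rho),L^q(\rho))$-stable* if there are $C,\delta>0$ such that $\|Q-Q^*\|_q\le C\|\mathcal T_BQ-Q\|_p$ whenever $\|\mathcal T_BQ-Q\|_p<\delta$. Their weighted seminorm places the density of $\rho$ inside the $p$-th power, so it differs from $\|\cdot\|_p$ when $p>1$. We treat it in Section 6.

**State adversary.** An adversary is a Borel map $\nu$ with $\nu(s)\in B_\epsilon(s)=\{s'\in\mathcal S:\|s'-s\|_\infty\le\epsilon\}$. The greedy policy $\pi_Q$ then acts on $\nu(s)$. Its *attacked loss* is
$$\operatorname{Reg}(Q)=\int V^*d\mu_0-\inf_\nu\int V^{\pi_Q\circ\nu}d\mu_0 .$$
The benchmark is the unattacked optimum. CAP states that $\arg\max_aQ^*(\cdot,a)$ is constant on each $B_\epsilon(s)$, and then this benchmark is also the optimal robust value.

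The residual in the CAR-DQN surrogate and the *adversarial $p$-error* are
$$\ell_Q(s,a)=\sup_{s_\nu\in B_\epsilon(s)}|\mathcal T_BQ(s,a)-Q(s_\nu,a)|,\qquad \mathcal L_p(Q)=\|\ell_Q\|_p .$$
When using $\ell_Q$, we assume that the suprema and infima of $Q(\cdot,a)$ over $B_\epsilon(s)$ are Borel in $s$. This holds for continuous $Q$ and in all our examples.

**Smooth environments.** The class $\mathfrak M(d,L)$ consists of the MDPs with $\mathcal S\subset[0,1]^d$, $|r|\le1$ and
$$\operatorname{TV}(P_{s,a},P_{s',a})\le L\|s-s'\|_\infty .$$
This is the transition part of the $(L_r,L_{\mathbb P})$-smoothness used by Li et al., with $L_{\mathbb P}=2L$.

## 4. The Critical Exponent

We first identify the feature of the dynamics that decides stability. We then give the explicit bound behind the positive result.

### 4.1 Exact Threshold for a Family of Transition Laws

**Definition 4.1 (Escaping Mass).** For a nonempty set $\mathcal P$ of probability measures on $\mathcal S$, let
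$$\omega(\mathcal P)=\inf_{\kappa}\ \sup_{P\in\mathcal P}|(P-\kappa)_+|,\qquad p_c(\mathcal P)=1+\frac{\log(1/\eta)}{\log\big(1/(\gamma\,\omega(\mathcal P))\big)},$$
where $\kappa$ ranges over finite measures. We set $p_c=1$ when $\omega=0$.

Thus $\omega$ is the transition mass that no single finite measure can cover. The table gives examples on an infinite state space, with $\mu$ a fixed probability measure.

| Transition laws | $\omega$ |
|---|---|
| All point masses (deterministic dynamics) | $1$ |
| All laws $(1-\alpha)\delta_s+\alpha\mu$ (resets with probability $\alpha$) | $1-\alpha$ |
| Densities bounded in $L^q(\mu)$ for some $q>1$ | $0$ |
| The laws of one smooth environment | $0$ |

The first two rows hold because a finite measure gives arbitrarily small mass to some point. For the third, take $\kappa=t\mu$ with $t\to\infty$. For the fourth, let $\kappa$ be the sum of a finite net in total variation.

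**Theorem 4.2 (Critical Exponent).** *Let $\mathcal P$ be any nonempty set of probability measures on $\mathcal S$.*

**(1).** *If $p_c(\mathcal P)<p<\infty$, there is a constant $C=C(\mathcal P,p,\gamma,\eta)$ with the following property. For every MDP with transition laws in $\mathcal P$, every $\mu_0$, every $\eta$-exploring policy, every $\epsilon\ge0$ and every $Q$,*
$$\|Q-Q^*\|_p\le C\|\mathcal T_BQ-Q\|_p, \tag{1}$$
$$\operatorname{Reg}(Q)\le C\,\mathcal L_p(Q). \tag{2}$$

**(2).** *If $\omega(\mathcal P)>0$, there are an MDP with transition laws in $\mathcal P$, an initial law in $\mathcal P$, an $\eta$-exploring policy and functions $Q_n$ such that*
$$\|\mathcal T_BQ_n-Q_n\|_{p_c}\to0,\qquad \|Q_n-Q^*\|_1\ge(1-\eta)/4 .$$
*Hence the equation is not $(L^p(\rho),L^q(\rho))$-stable for any $1\le p\le p_c$ and $q\ge1$.*

The proof is in Appendix A. Since $\omega\le1$, every exponent above
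$$p^*=1+\frac{\log(1/\eta)}{\log(1/\gamma)}$$
works in every MDP. An infinite outer norm is therefore never needed to certify the attacked return. This is consistent with the necessity results of Li et al., which concern uniform control of $Q-Q^*$ and errors without the inner maximum.

### 4.2 An Explicit Stability Constant

Each exponent $p>1$ determines a scale
$$u_p=\eta^{1/(p-1)}/\gamma ,$$
and $p>p_c$ is equivalent to $u_p>\omega$. The constant depends on how many times the dynamics can produce new mass at this scale.

**Definition 4.3 (Novelty Length).** A sequence $P_1,\dots,P_n$ in $\mathcal P$ is *$u$-novel* if
$$\big|(P_k-P_1\vee\dots\vee P_{k-1})_+\big|>u\quad\text{for every }k,$$
where the empty maximum is zero. Let $N(u)$ be the supremum of the lengths of such sequences. In particular, $N(u)=0$ for $u\ge1$.

**Theorem 4.4 (Stability without Coverage).** *Let $1<p<\infty$ and $0<u<u_p$, and suppose $N(u)<\infty$. Put*
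$$\theta=(u/u_p)^{1-1/p},\qquad \Gamma=\frac{4}{(1-\theta)^2}\Big(\frac{3H}{\eta}\Big)^{N(u)} .$$
*Then (1) holds with $C=\Gamma$, and (2) holds with $C=4H\eta^{-2}\Gamma$. Moreover, the visitation distribution $\rho'$ of any policy from $\mu_0$ satisfies $\|d\rho'/d\rho\|_{p/(p-1)}\le\Gamma/\eta$.*

The proof maintains a list of transition laws. If the current law is mostly covered by the list, the effective discount drops to $\gamma u$, which outweighs the cost of exploration. Otherwise the law joins the list at a bounded cost, and this can happen at most $N(u)$ times.

**Remark 4.5.** When $\omega=0$, every exploring policy covers every other policy with all moments of the density ratio finite. The ratio itself can be unbounded, as the example in Theorem 6.1 shows.

## 5. The Price of a Small Exponent

Every $p>1$ is admissible in a smooth environment, but the constant can be very large. From now on, fix $|\mathcal A|\ge3$, $L>0$ and $0<\epsilon\le1/4$.

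Let $K_p(d)$ be the least constant in (2) that is valid for all MDPs in $\mathfrak M(d,L)$, all initial laws, all $\eta$-exploring policies and all $Q$.

**Theorem 5.1 (Dimension-Free or Doubly Exponential).** *Let $1<p<\infty$.*

**(1).** *If $u_p>\min\{1,L\}$, then $\sup_dK_p(d)<\infty$.*

**(2).** *If $u_p<\min\{1,L\}$, there are $c,C>0$ independent of $d$ such that, for all large $d$,*
$$c\,\lceil L/u_p\rceil^{d}\ \le\ \log K_p(d)\ \le\ C\,\big(\lfloor L/u_p\rfloor+1\big)^{d}.$$

*The same statements hold for the least constant in (1). The lower bounds are witnessed by MDPs that satisfy CAP and have state-independent rewards. For $K_p(d)$, the behavior policy is $\eta$-greedy for the function being certified.*

The proof is in Appendix B. The two bases coincide unless $L/u_p$ is an integer.

For $L\ge1$, the transition occurs at $p^*$, the same exponent that is critical for deterministic dynamics. Smoothness makes the constant finite below $p^*$, but its worst-case value is then doubly exponential in $d$. With $\gamma=0.99$, exploration rate $0.01$ and $18$ actions, $p^*\approx747$. This gives a reason to prefer very large exponents in high dimension that survives the inner maximum.

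## 6. The Endpoint $p=1$ and the CAR-DQN Objectives

### 6.1 Failure of Linear Bounds

When $\rho$ has a density $\varrho$, the surrogate of Li et al. is $\mathcal L^{train}_{car}(Q)=\sup\varrho\,\ell_Q$. Their objective $\mathcal L_{car}$ replaces $\mathcal T_BQ(s,a)$ by $\mathcal T_BQ(s_\nu,a)$ inside $\ell_Q$.

Their soft loss draws a batch of $n_b$ transitions. We take these to be independent, with $x_i=(s_i,a_i)\sim\rho$ and $s_i'\sim P_{x_i}$, and take the target network equal to $Q$. The expected loss is
$$\mathcal L_{batch}(Q)=\mathbb E\sum_{i=1}^{n_b}\alpha_i\hat\ell_i,\qquad \hat\ell_i=\sup_{s_\nu\in B_\epsilon(s_i)}\big|r(x_i)+\gamma MQ(s_i')-Q(s_\nu,a_i)\big| .$$
The weights $\alpha_i\propto e^{\hat\ell_i/\lambda}$ sum to one. We fix $n_b$ and $\lambda\in[0,\infty]$, where $\lambda=0$ gives the batch maximum and $\lambda=\infty$ the batch mean.

**Theorem 6.1 (Instability at the Endpoint).** *There is an MDP in $\mathfrak M(1,L)$ on $\mathcal S=[0,1]$, with state-independent rewards and satisfying CAP, together with functions $|Q_n|\le1$ and positive numbers $\delta_n\le\eta^n$, such that the following hold.*

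**(1).** *The $\eta$-greedy policies of all $Q_n$ have the same visitation distribution $\rho$, which has a bounded density. Each $\pi_{Q_n}$ is optimal from $\mu_0$ without an attack.*

**(2).** *$\operatorname{Reg}(Q_n)\ge\eta^{-n}\delta_n$, whereas $\mathcal L_1(Q_n)$, $\mathcal L_{batch}(Q_n)$, $\mathcal L_{car}(Q_n)$ and $\mathcal L^{train}_{car}(Q_n)$ are all $O(n^2\delta_n)$.*

**(3).** *The Bellman equation is not $(L^1(\rho),L^1(\rho))$-stable.*

In this same MDP, Theorem 4.2 gives $\operatorname{Reg}(Q)\le C\mathcal L_2(Q)$ for all $Q$. The root mean square of the residual thus gives a linear certificate, while the density-weighted supremum does not. Multiplying by $\varrho$ before taking the supremum discounts rare states about as heavily as averaging does. In particular, the density lower bound assumed by Li et al. cannot be dropped, even under smoothness, CAP and exploration.

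### 6.2 The Sharp Nonlinear Bound

Let $\Delta(\delta)$ be the supremum of $\operatorname{Reg}(Q)$ over all MDPs in $\mathfrak M(d,L)$, initial laws, $\eta$-exploring policies and functions $|Q|\le H$ with $\mathcal L_1(Q)\le\delta$.

**Theorem 6.2 (Sharp Modulus).** *For fixed $d$, as $\delta\to0$,*
$$\log\frac{\Delta(\delta)}{\delta}=\big(d\log(1/\eta)+o(1)\big)\,\frac{\log(1/\delta)}{\log\log(1/\delta)} .$$
*The same formula holds with $\mathcal L_{batch}$ in place of $\mathcal L_1$, for every fixed $n_b$ and $\lambda$.*

Both theorems are proved in Appendix C. The leading constant does not involve the discount factor, the Lipschitz constant or the soft coefficient.

## 7. Conclusion

Under myopic exploration, the exponent needed for Bellman stability is determined by the escaping mass of the transition laws. In smooth environments, the infinity-norm can be replaced by any exponent above one, but not by one. For $L\ge1$, a dimension-free guarantee holds above $p^*$ and fails below it.

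These are worst-case statements about population errors, and they do not address optimization or estimation. As with the CAR-DQN surrogate, $\mathcal L_p(Q^*)$ reflects the oscillation of $Q^*$ over perturbation balls and need not vanish. Extending the threshold to continuous actions remains open.

## A. Theorems and Proofs of the Critical Exponent

### A.1 Splitting the Transition Kernel

Fix $f\ge0$ on $\mathcal S\times\mathcal A$. For a finite measure $\kappa$, put $P^\kappa_x=(P_x-\kappa)_+$. This is a Borel kernel, because $P_x^\kappa(E)$ is the supremum of $(P_x-\kappa)(E\cap F)$ over $F$ in a countable generating algebra.

The map $g\mapsto f+\gamma P^\kappa(Mg)$ is a monotone contraction in the supremum norm. Let $W_\kappa\ge0$ be its fixed point. Every bounded supersolution lies above $W_\kappa$, and every bounded subsolution lies below it. The function $W_0$ is the optimal $Q$ function for the reward $f$.

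**Lemma A.1.** *Fix $x$ and $\kappa$. Put $J=P_x^\kappa$ and $\kappa'=\kappa\vee P_x=\kappa+J$. Then*
$$W_\kappa(x)\le f(x)+\gamma H\,J(MW_{\kappa'}).$$

*Proof.* For every $y$, subadditivity of the positive part gives $P_y^\kappa\le P_y^{\kappa'}+J$. Let $c=\gamma HJ(MW_{\kappa'})$ and $g=W_{\kappa'}+c$. Since $|P_y^\kappa|\le1$,
$$f(y)+\gamma P^\kappa_y(Mg)\le W_{\kappa'}(y)+\gamma J(MW_{\kappa'})+\gamma c=g(y).$$
Thus $W_\kappa\le g$. Finally, $P_x^{\kappa'}=0$, so $W_{\kappa'}(x)=f(x)$. ∎

**Lemma A.2.** *Under the hypotheses of Theorem 4.4, $\|W_0\|_p\le\Gamma\|f\|_p$.*

*Proof.* Let $Kg(x)=\int P_x(ds')\sum_{a'}\pi(a'|s')g(s',a')$, and define
$$\beta=\gamma\Big(\frac{1+\theta}2\Big)^p,\qquad \Psi=\Big(\sum_{t\ge0}\beta^tK^t(f^p)\Big)^{1/p}.$$

*Step 1: a one-step estimate.* We have $f\le\Psi$ and
$$\Psi(x)^p\ge\beta K(\Psi^p)(x)\ge\beta\eta\,P_x\big((M\Psi)^p\big).$$
For any measure $0\le J\le P_x$, Hölder's inequality therefore gives
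$$\gamma J(M\Psi)\le\alpha|J|^{1-1/p}\,\Psi(x),\qquad \alpha:=\gamma(\beta\eta)^{-1/p}. \tag{3}$$
Here $\alpha\le2/\eta$. Since $\theta=(\gamma u)^{1-1/p}\eta^{-1/p}$, we also have
$$\alpha u^{1-1/p}=\sigma:=\frac{2\theta}{1+\theta}<1 .$$

*Step 2: induction.* Write $N=N(u)$ and $c_k=(3H/\eta)^{N-k}/(1-\sigma)$. We claim that $W_\kappa\le c_k\Psi$ whenever $\kappa$ is the maximum of a $u$-novel sequence of length $k$. We use downward induction on $k$. Fix such a $\kappa$, and let $D=\sup_x(W_\kappa(x)-c_k\Psi(x))_+<\infty$.

Suppose $|P_x^\kappa|>u$. Appending $P_x$ gives a longer $u$-novel sequence, so this case cannot occur when $k=N$. For $k<N$, Lemma A.1, the induction hypothesis and (3) give
$$W_\kappa(x)\le(1+H\alpha c_{k+1})\Psi(x)\le c_k\Psi(x).$$

Suppose instead that $|P_x^\kappa|\le u$. The fixed point equation and (3) give
$$W_\kappa(x)\le\Psi(x)+c_k\gamma P_x^\kappa(M\Psi)+\gamma D\le(1+c_k\sigma)\Psi(x)+\gamma D\le c_k\Psi(x)+\gamma D .$$
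The two cases yield $D\le\gamma D$, so $D=0$. This proves the claim, and $k=0$ gives $W_0\le c_0\Psi$.

*Step 3: integration.* The flow equation $\rho=(1-\gamma)\mu_0\otimes\pi+\gamma\rho K$ implies $\rho K^t\le\gamma^{-t}\rho$. Hence
$$\|\Psi\|_p\le(1-\beta/\gamma)^{-1/p}\|f\|_p\le\frac{2}{1-\theta}\|f\|_p .$$
Since $1/(1-\sigma)\le2/(1-\theta)$, the lemma follows. ∎

### A.2 Stability and Robustness above the Threshold

*Proof of Theorem 4.4.* Take $f=|\mathcal T_BQ-Q|$. Then $|Q-Q^*|\le f+\gamma P(M|Q-Q^*|)$, so $|Q-Q^*|\le W_0$. Lemma A.2 gives (1).

Next, let $f\ge0$ be arbitrary. Since $\rho\ge(1-\gamma)\mu_0\otimes\pi$, every policy $\pi'$ satisfies
$$\mathbb E^{\pi'}\sum_t\gamma^tf(s_t,a_t)\le\int MW_0\,d\mu_0\le(H/\eta)^{1/p}\|W_0\|_p\le\frac{H\Gamma}{\eta}\|f\|_p . \tag{4}$$
Dividing by $H$ and using duality gives the bound on $d\rho'/d\rho$.

To prove (2), put $G=\mathcal T_BQ$, $U=MQ$ and $\bar\ell=M\ell_Q$. For every action $a'$,
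$$G(s,a')\le U(s)+\bar\ell(s).$$
Let $a=\pi_Q(s)$ and $b=\pi_Q(s_\nu)$, where $s_\nu\in B_\epsilon(s)$. Then
$$G(s,b)\ge Q(s_\nu,b)-\bar\ell(s)\ge Q(s_\nu,a)-\bar\ell(s)\ge G(s,a)-2\bar\ell(s)\ge U(s)-3\bar\ell(s).$$
For any policy, telescoping gives
$$\mathbb E\sum_t\gamma^tr(s_t,a_t)=\int U\,d\mu_0+\mathbb E\sum_t\gamma^t\big(G(s_t,a_t)-U(s_t)\big).$$
Apply this identity to an optimal policy and to $\pi_Q\circ\nu$, and use (4) with $f=\bar\ell$. We obtain $\operatorname{Reg}(Q)\le4H\eta^{-1}\Gamma\|\bar\ell\|_p$. Exploration gives $\|\bar\ell\|_p\le\eta^{-1/p}\|\ell_Q\|_p$, which proves (2). ∎

*Proof of Theorem 4.2(1).* Choose $\omega<u'<u<u_p$ and a finite $\kappa$ with $|(P-\kappa)_+|\le u'$ for all $P\in\mathcal P$. A $u$-novel sequence of length $n$ satisfies
$$nu\le|P_1\vee\dots\vee P_n|\le|\kappa|+nu' .$$
So $N(u)\le|\kappa|/(u-u')$, and Theorem 4.4 applies. ∎

### A.3 Instability at and below the Threshold

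*Proof of Theorem 4.2(2).* Put $b=\gamma\eta\omega\in(0,1)$, so that $(\gamma\omega)^{p_c}=b$. For $n\ge1$, let $\zeta_n=\omega2^{-n-1}$ and $e_n=\zeta_nb^n/2$. Then $\sum_{j\ge n}e_j\le\zeta_nb^n$.

*Step 1: choosing laws and disjoint sets.* Choose finite measures $\kappa_n$ with $\sup_{P\in\mathcal P}|(P-\kappa_n)_+|\le\omega+\zeta_n$. Given $P_1,\dots,P_{n-1}$, set
$$\lambda_n=\sum_{i\le n}\kappa_i+\sum_{i<n}P_i .$$
Apply the definition of $\omega$ to $\lambda_n/e_n$. It yields $P_n\in\mathcal P$ and a Borel set $D_n$ with $P_n(D_n)-\lambda_n(D_n)/e_n\ge\omega-\zeta_n>0$. In particular,
$$P_n(D_n)\ge\omega-\zeta_n,\qquad\lambda_n(D_n)\le e_n .$$
The measures $\lambda_n$ increase, so $\lambda_n(\bigcup_{j\ge n}D_j)\le\zeta_nb^n$.

The sets $E_n=D_n\setminus\bigcup_{j>n}D_j$ are disjoint. With $F_n=\bigcup_{j\ge n}E_j$, we obtain
$$P_n(E_n)\ge\omega(1-2^{-n}),\qquad P_i(F_n)\le2^{-n}b^n\ \ (i<n),\qquad P(F_n)\le\omega(1+2^{-n})\ \ (P\in\mathcal P). \tag{5}$$
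The first bound uses $P_n\le\lambda_{n+1}$, the second uses $P_i\le\lambda_n$, and the third uses $P(F_n)\le\kappa_n(F_n)+\omega+\zeta_n$.

*Step 2: the MDP.* Let $r=0$ and $\mu_0=P_1$. One action, *go*, has law $P_{n+1}$ on $E_n$. Every other state-action pair has law $P_1$. The behavior policy plays *go* with probability $\eta$ and divides the remainder equally.

Let $R_n=\rho(F_n\times\mathcal A)$, and consider the flow equation for $n\ge2$. The pairs in $F_{n-1}\times\{go\}$ have mass $\eta R_{n-1}$. All other pairs, and the initial law, use some $P_i$ with $i<n$. By (5),
$$R_n\le b(1+2^{-n})R_{n-1}+2^{-n}b^n .$$
Thus $y_n=1+R_n/b^n$ satisfies $y_n\le(1+2^{-n})y_{n-1}$. It follows that $R_n\le Cb^n$ for a constant $C$.

*Step 3: the test functions.* Let
$$f_n=\frac1n\sum_{j=1}^n(\gamma\omega)^{-j}\mathbf 1_{E_j\times\mathcal A},$$
and let $Q_n$ be the optimal $Q$ function for the reward $f_n$. Then $Q_n\ge0=Q^*$ and $\mathcal T_BQ_n-Q_n=-f_n$. Also,
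$$\|f_n\|_{p_c}^{p_c}\le n^{-p_c}\sum_{j=1}^nb^{-j}R_j\le Cn^{1-p_c}\to0 .$$

Start from any pair whose action is not *go*, and play *go* thereafter. By (5), the state at time $j$ lies in $E_j$ with probability at least $\omega^j\prod_{i\ge1}(1-2^{-i})\ge\omega^j/4$. Hence $Q_n\ge1/4$ on these pairs, which have $\rho$-mass $1-\eta$. Monotonicity of $\|\cdot\|_p$ in $p$ gives the last assertion. ∎

## B. Theorems and Proofs of the Price of a Small Exponent

### B.1 Smooth Locks

A *lock* is a finite or infinite sequence of disjoint closed cubes $C_{-1},C_0,C_1,\dots$ in $\mathcal S$, each of side at most $\epsilon$. The *core* of a cube is the concentric cube of half the side. Let $U_j$ be uniform on the core of $C_j$, and let $Y$ be the union of the cores.

For each nonfinal $j\ge0$, we are given an $L$-Lipschitz function $\varphi_j:\mathcal S\to[0,1]$. It equals a constant $m_j>0$ on $C_j$ and vanishes on the other cubes. The sets $\{\varphi_j>0\}$ are disjoint.

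The actions *stop* and *go* have reward $0$. All remaining actions, called *crash*, have reward $-1$. Set $\mu_0=U_0$ and
$$P_{s,go}=\sum_j\varphi_j(s)U_{j+1}+\Big(1-\sum_j\varphi_j(s)\Big)U_{-1}.$$
Every other action has law $U_{-1}$.

Disjointness gives $\operatorname{TV}(P_{s,go},P_{s',go})\le\sup_j|\varphi_j(s)-\varphi_j(s')|$, so the MDP lies in $\mathfrak M(d,L)$ when $\mathcal S\subset[0,1]^d$. Moreover, $V^*=0$ and $Q^*=r$ is independent of the state, so CAP holds.

A *trap at level $n\ge1$* is a compact set $Z\subset\mathcal S\setminus Y$ with two properties:

- Some Borel map sends each $s$ in the core of $C_n$ into $Z\cap B_\epsilon(s)$.
- $B_\epsilon(s)\cap Z=\emptyset$ for all $s\in C_j$ with $-1\le j<n$.

Put $\delta_j=(\gamma\eta)^jm_0\cdots m_{j-1}$. Given a trap at level $n$, define
$$Q_n(s,stop)=0,\qquad Q_n(s,go)=\begin{cases}-\delta_n,&s\in Y,\\ \delta_n,&s\notin Y,\end{cases}\qquad Q_n(s,crash)=-1+2\cdot\mathbf 1_Z(s).$$
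Its greedy action is *stop* on $Y$, *crash* on $Z$, and *go* elsewhere. Let $\rho$ be the visitation distribution of its $\eta$-greedy policy. This distribution is carried by $Y\times\mathcal A$ and, for a given lock, does not depend on $n$.

**Lemma B.1.** *For $1\le p<\infty$,*
$$\operatorname{Reg}(Q_n)\ge\eta^{-n}\delta_n,\qquad\mathcal L_p(Q_n)\le3\delta_n^{1/p},\qquad\mathcal L_{batch}(Q_n)\le3n_b\delta_n .$$
*There is also a function $\tilde Q_n$ with*
$$\|\mathcal T_B\tilde Q_n-\tilde Q_n\|_p\le\delta_n^{1/p},\qquad\|\tilde Q_n-Q^*\|_1\ge(1-\gamma)\eta\cdot\eta^{-n}\delta_n .$$

*Proof.* For $j\ge0$, the cube $C_j$ can be visited only at time $j$. Hence $\rho(C_j\times\mathcal A)=(1-\gamma)\delta_j$. Since $\delta_{j+1}\le\gamma\delta_j$, the cubes of index at least $n$ have total mass at most $\delta_n$.

All transitions land in $Y$, where $MQ_n=0$. Thus $\mathcal T_BQ_n=r$, and on $Y\times\mathcal A$,
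$$\ell_{Q_n}\le\delta_n+2\cdot\mathbf 1\Big\{s\in\bigcup_{j\ge n}C_j\Big\}. \tag{6}$$
This gives the bound on $\mathcal L_p$. The sampled targets also equal $r$ almost surely, so $\mathcal L_{batch}(Q_n)\le n_b\mathcal L_1(Q_n)$.

For $0\le j<n$, let the adversary display a corner of $C_j$ whenever the state is in its core. The agent then plays *go*. In the core of $C_n$, the adversary displays a point of $Z$, and the agent crashes. No reward is positive, so the loss is at least $\gamma^nm_0\cdots m_{n-1}=\eta^{-n}\delta_n$.

Finally, let $\tilde Q_n$ be optimal for the reward $r+\mathbf 1_{C_n\times\mathcal A}$. Its residual in the original MDP is $-\mathbf 1_{C_n\times\mathcal A}$. Playing *go* $n$ times and then *stop* shows that $\tilde Q_n-Q^*\ge\eta^{-n}\delta_n$ on $C_0\times\{go\}$. This set has mass $(1-\gamma)\eta$. ∎

**Lemma B.2.** *Let $k\ge2$ and $n\ge1$ be integers with $n+1\le k^d/2$. Suppose $0<m\le1$ and $m<L/(k-1)$. Then $\mathfrak M(d,L)$ contains a lock with a trap at level $n$ and $m_0=\dots=m_{n-1}=m$.*

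*Proof.* Choose $0<h<\min\{\epsilon,1/8\}$ with $L\big(1/(k-1)-2h\big)\ge m$. For each point of the grid $\{0,1/(k-1),\dots,1\}^d$, take a cube of side $h$ in $[0,1]^d$ that contains it.

At least $k^d/2$ grid points have first coordinate at most $1/2$. Use $n+1$ of their cubes as $C_{-1},\dots,C_{n-1}$, and use the cube at $(1,\dots,1)$ as $C_n$. Let $\mathcal S$ be the union of these cubes.

Distinct cubes are at distance at least $m/L$, so $\varphi_j=m\mathbf 1_{C_j}$ is $L$-Lipschitz on $\mathcal S$. The distance from $C_n$ to the other cubes exceeds $1/4\ge\epsilon$. A cube of side $h/8$ in a corner of $C_n$ is therefore a trap. ∎

**Remark B.3.** The tie between *stop* and *go* is inessential for the attacked loss in these finite locks. If *go* has reward $-\delta_n$, the optimal action is unique and $Q_n=Q^*$ on every visited state. The lower bound on $\operatorname{Reg}(Q_n)$ persists, and $\mathcal L_p(Q_n)\le4\delta_n^{1/p}$.

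### B.2 Matching Bounds

*Proof of Theorem 5.1.* Partition $[0,1]^d$ into $\lceil L/u\rceil^d$ cubes of side at most $u/L$. Two laws with the same action and states in the same cube are within total variation $u$. They cannot both occur in a $u$-novel sequence. Hence the laws of any MDP in $\mathfrak M(d,L)$ satisfy
$$N(u)\le|\mathcal A|\,\lceil L/u\rceil^d . \tag{7}$$

For part (1), take $u=\min\{1,L\}$. Then $N(u)\le|\mathcal A|$, and Theorem 4.4 gives a bound independent of $d$.

For the upper bound in part (2), take $u=L/(\lfloor L/u_p\rfloor+1)<u_p$ in Theorem 4.4 and use (7).

For the lower bound, let $k=\lceil L/u_p\rceil\ge2$. Since $k-1<L/u_p$ and $u_p<1$, we can fix $m$ with
$$u_p<m<\min\{1,L/(k-1)\}.$$
Apply Lemma B.2 with $n=\lfloor k^d/2\rfloor-1$, so that $\delta_n=(\gamma\eta m)^n$. By Lemma B.1, the least constants in (1) and (2) are both at least a fixed positive multiple of
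$$\eta^{-n}\delta_n^{1-1/p}=(m/u_p)^{(1-1/p)n}.$$
The ratio $m/u_p$ exceeds one and does not depend on $d$. Taking logarithms finishes the proof. ∎

## C. Theorems and Proofs of the Endpoint $p=1$

### C.1 One Unstable Environment

*Proof of Theorem 6.1.* Let $\mathcal S=[0,1]$. For $j\ge-1$, set
$$x_j=\epsilon\Big(1-\frac1{j+3}\Big),\qquad h_j=\frac{\epsilon}{8(j+4)^2},\qquad C_j=[x_j-h_j,\,x_j+h_j].$$
These intervals lie in $[0,\epsilon)$ and are ordered from left to right. The enlarged intervals $[x_j-2h_j,x_j+2h_j]$ are disjoint, because
$$x_{j+1}-x_j=\frac{\epsilon}{(j+3)(j+4)}>4h_j .$$
For $j\ge0$, put $m_j=\min\{1,Lh_j\}$ and $\varphi_j(s)=(m_j-L\operatorname{dist}(s,C_j))_+$. This defines an infinite lock.

For each $n\ge1$, the interval $Z_n=[x_n-h_n+\epsilon,\,1]$ is a trap at level $n$, with the map $s\mapsto s+\epsilon$. Take the corresponding functions $Q_n$. Without an attack, their greedy policies always play *stop* and earn the optimal return.

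Lemma B.1 gives the bounds on $\operatorname{Reg}$, $\mathcal L_1$ and $\mathcal L_{batch}$. It also gives part (3): the residual of $\tilde Q_n$ tends to zero, while the ratio of error to residual is at least $(1-\gamma)\eta^{1-n}$.

It remains to treat the density. On the core of $C_j$ with $j\ge0$, we have $\varrho\le\delta_j/h_j$. This bound decreases in $j$, since $\delta_{j+1}/\delta_j\le\eta\le1/3$ and $h_j/h_{j+1}\le25/16$. On the core of $C_{-1}$, we have $\varrho\le1/h_0$. Thus $\varrho$ is bounded, and (6) gives
$$\mathcal L^{train}_{car}(Q_n)\le\frac{\delta_n}{h_0}+\frac{2\delta_n}{h_n}\le\frac{24(n+4)^2}{\epsilon}\,\delta_n .$$
Since $\mathcal T_BQ_n=r$ does not depend on the state, $\mathcal L_{car}(Q_n)=\mathcal L^{train}_{car}(Q_n)$. ∎

### C.2 The Sharp Modulus

*Proof of Theorem 6.2.* Put $T=\log(1/\delta)$.

*Upper bound.* If $|Q|\le H$, then $\ell_Q\le1+\gamma H+H=2H$. So $\mathcal L_1(Q)\le\delta$ implies $\mathcal L_p(Q)\le2H\delta^{1/p}$.

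Choose $u=((\log T)^2/T)^{1/d}$, and define $p$ by $u_p=2u$. For large $T$,
$$p-1=\frac{\log(1/\eta)}{\log(1/(2\gamma u))}=\frac{d\log(1/\eta)+o(1)}{\log T}.$$
Here $\theta=2^{-(1-1/p)}$, so $1-\theta\ge(1-1/p)/2$. By (7), $N(u)=O(T/(\log T)^2)$. Theorem 4.4 now gives
$$\log\frac{\Delta(\delta)}\delta\le\Big(1-\frac1p\Big)T+O\Big(\frac{T}{(\log T)^2}\Big)=\big(d\log(1/\eta)+o(1)\big)\frac{T}{\log T}.$$

*Lower bound.* Let $c=\min\{1,L/4\}$. For each $n\ge1$, apply Lemma B.2 with $k=\lceil(2n+2)^{1/d}\rceil$ and $m=cn^{-1/d}$. This is allowed because $k-1<4n^{1/d}$. The resulting lock has
$$\delta_n=(\gamma\eta c)^n\,n^{-n/d}.$$
Choose the least $n$ with $3\delta_n\le\delta$. Then $\log(\delta/\delta_n)=O(\log n)$ and $T=(n/d)\log n+O(n)$, so $n=(d+o(1))T/\log T$. Lemma B.1 gives $\mathcal L_1(Q_n)\le\delta$ and
$$\log\frac{\Delta(\delta)}{\delta}\ge n\log(1/\eta)-O(\log n),$$
which matches the upper bound.

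*The minibatch loss.* The weights $\alpha_i$ increase with $\hat\ell_i$, so the weighted average is at least the batch mean. Each $\hat\ell_i$ is convex in its sampled target, so Jensen's inequality gives $\mathbb E\hat\ell_i\ge\mathcal L_1(Q)$. Hence $\mathcal L_{batch}\ge\mathcal L_1$, and the upper bound carries over. For the lower bound, choose the least $n$ with $3n_b\delta_n\le\delta$ and apply Lemma B.1 again. ∎
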